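# Deconvolution of inverse autocovariance matrices of AR(1) and AR(2) processes: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deconvolution of a matrix $\mathbf W$ is a representation $\mathbf W=\mathbf A*\mathbf B$ as a convolution of two real symmetric matrices of size at least $2\times2$. Golyandina and Zhigljavsky stated criteria for its existence when $\mathbf W$ is the inverse autocovariance matrix of an autoregressive model of order one or two. We derive the classification, for matrices of size at least $3\times 3$ and $4\times 4$ respectively, from two substitutions in one classical identity. Their criteria with a diagonal factor are recovered in full. Their criterion with two 3-diagonal factors is false as stated: it omits exactly two families, one of which contains stationary processes, and we prove the corrected criterion. The same argument settles stationary AR($p$) models with simple characteristic roots, for matrices of size at least $2p\times 2p$.

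## 1 Introduction

Let $\mathbf A=(a_{i,j})_{i,j=0}^A$ and $\mathbf B=(b_{i,j})_{i,j=0}^B$ be real matrices. The generating function (gf) of $\mathbf A$ is $G_{\mathbf A}(t,s)=\sum a_{i,j}t^is^j$. The convolution $\mathbf A*\mathbf B$ is the square matrix of size $A+B+1$ whose gf is $G_{\mathbf A}G_{\mathbf B}$. By a *deconvolution* of $\mathbf W$ we mean a representation $\mathbf W=\mathbf A*\mathbf B$ with symmetric $\mathbf A,\mathbf B$ and $A,B\ge1$.

Golyandina and Zhigljavsky [2] studied deconvolutions of the inverse autocovariance matrix $\mathbf W=(w_{i,j})_{i,j=0}^W$ of an autoregressive (AR) model with coefficients $\phi_1,\dots,\phi_p$, where $\phi_p\ne0$. Their main results, numbered as in the arXiv version, are the following statements.

- **[2, Theorem 2].** For $p=1$ and $W\ge2$, a deconvolution exists if and only if $|\phi_1|=1$.
- **[2, Theorem 3].** For $p=2$ and $W\ge3$, a deconvolution with two 3-diagonal factors exists if and only if either $\phi_2=-1$ and $|\phi_1|\ge2$, or $(\phi_1,\phi_2)=(0,1)$.
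- **[2, Theorem 4].** For $p=2$ and $W\ge4$, a deconvolution with diagonal $\mathbf B$ and $A,B\ge2$ exists if and only if $\phi_2=-1$ or $(\phi_1,\phi_2)=(0,1)$.

We give short proofs of the first and third statements. The second cannot be proved as it stands, because its "only if" part is false. For example,

$$
\begin{pmatrix}4&-2&0&0\\-2&1&0&0\\0&0&1&-2\\0&0&-2&4\end{pmatrix}*
\begin{pmatrix}4&-2&0\\-2&5&-2\\0&-2&4\end{pmatrix}=
\begin{pmatrix}16&-16&4&0&0&0\\-16&32&-20&4&0&0\\4&-20&33&-20&4&0\\0&4&-20&33&-20&4\\0&0&4&-20&32&-16\\0&0&0&4&-16&16\end{pmatrix},\tag{1}
$$

and the right-hand side is $16\mathbf W$ for the stationary AR(2) model with $\phi_1=1$, $\phi_2=-1/4$. We prove the correct criterion under the hypotheses of [2, Theorem 3].

The proofs in [2] treat $\mathbf W$ one diagonal at a time. For two 3-diagonal factors they require the discriminant of a quadratic equation, a lemma on squares of polynomials, and the solution of three systems of polynomial equations. We instead keep the gf of $\mathbf W$ whole and make one substitution for each type of deconvolution. No result of [2] is used in the proofs.

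Our starting identity is classical. It is the Gohberg–Semencul formula [1] written for generating functions, or equivalently the Christoffel–Darboux formula on the unit circle [7, Chapter XI]. It relates deconvolution to the reducibility of curves $f(x)=f(y)$ with rational $f$, for which see [3, 4]; we need none of that theory. Examining the roots of the gf of the outermost diagonal is an idea of [2]. Our comparison of orders of vanishing is an elementary argument of the Eisenstein–Newton polygon type.

Section 2 recalls the origin of the problem, and Section 3 derives the identity. Section 4 contains the criteria and their proofs. Sections 5 and 6 give consequences for non-negative definite factors and for general $p$, and Section 7 sums up.

## 2 Motivation: weights in Hankel low-rank approximation

Let $\mathbf z=(z_0,\dots,z_W)^\top$ be a time series and let $\mathbf X=(z_{i+j})$ be its Hankel matrix of size $(A+1)\times(B+1)$, where $A+B=W$. For symmetric $\mathbf A$ and $\mathbf B$,

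$$\operatorname{tr}(\mathbf A\mathbf X\mathbf B\mathbf X^\top)=\mathbf z^\top(\mathbf A*\mathbf B)\,\mathbf z ;$$

see [2, Theorem 1]. In Gaussian noise with covariance matrix $\mathbf W^{-1}$, the likelihood leads to the quadratic form $\mathbf z^\top\mathbf W\mathbf z$. Subspace methods for low-rank approximation work with the form on the left. A deconvolution of $\mathbf W$, preferably with non-negative definite factors, makes the two forms agree. The case of white noise is treated in [8].

## 3 Generating functions of inverse autocovariance matrices

### 3.1 The basic identity

Throughout, $\phi_1,\dots,\phi_p$ are real, $\phi_p\neq0$ and $W\ge2p-1$. Put

$$\alpha(t)=\sum_{i=0}^p\alpha_it^i=1-\phi_1t-\dots-\phi_pt^p,\qquad \alpha^*(t)=t^p\alpha(1/t),\qquad n=W+1-p .$$

Then $n>W/2$. We write $\mathsf C_M(t)=1+t+\dots+t^M$, with $\mathsf C_{-1}=0$.

Define $\mathbf W$ as the symmetric matrix with entries

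$$w_{i,i+k}=\sum_{m=0}^{\min(i,\;W-i-k,\;p-k)}\alpha_m\alpha_{m+k}\qquad(k\ge0),\tag{2}$$

where an empty sum is zero. The model $\xi_j=\phi_1\xi_{j-1}+\dots+\phi_p\xi_{j-p}+\varepsilon_j$ is stationary when all roots of $\alpha$ lie outside the closed unit disc. In that case, for innovations of unit variance, $\mathbf W$ is the inverse of the covariance matrix of $(\xi_0,\dots,\xi_W)$; see [5, 6]. As in [2], we use the matrix (2) for non-stationary coefficients too. We abbreviate $G_{\mathbf W}$ to $G$.

**Lemma 1.**
$$(1-ts)\,G(t,s)=\alpha(t)\alpha(s)-(ts)^n\alpha^*(t)\alpha^*(s).\tag{3}$$

*Proof.* By (2), the term $\alpha_i\alpha_j$ occurs in the positions $(i+l,j+l)$ with $0\le l\le W-i-j$. Hence $G=\sum_{i,j=0}^p\alpha_i\alpha_jt^is^j\,\mathsf C_{W-i-j}(ts)$. Multiplication by $1-ts$ gives $\sum_{i,j}\alpha_i\alpha_j(t^is^j-t^{W+1-j}s^{W+1-i})$, which is (3). ∎

### 3.2 Factors and their bandwidths

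Deconvolutions of $\mathbf W$ correspond to factorizations of $G$ into two non-constant real symmetric polynomials. Since $w_{0,0}=w_{W,W}=1$, the first and last diagonal entries of both factors are non-zero. We always rescale so that $a_{0,0}=b_{0,0}=1$. Setting $s=0$ in (3) gives

$$G_{\mathbf A}(t,0)\,G_{\mathbf B}(t,0)=\alpha(t).\tag{4}$$

A symmetric polynomial is a polynomial in $t+s$ and $ts$. Its degree in $t+s$ is the bandwidth of the corresponding matrix, that is, the largest $|i-j|$ at a non-zero entry. The bandwidths of $\mathbf A$ and $\mathbf B$ therefore add up to $p$. Thus for $p=1$ one factor is diagonal, and for $p=2$ either one factor is diagonal or both are 3-diagonal.

## 4 Existence of deconvolutions

### 4.1 One of the factors is diagonal

A diagonal matrix $\mathbf B$ has gf $\mathsf q(ts)$, where $\mathsf q$ is a polynomial. Let $R=\alpha^*/\alpha$.

**Theorem 1.** *Let $W\ge2p-1$, and let $\mathsf q$ be a real polynomial of degree $B\ge1$ with $\mathsf q(0)=1$. Then $\mathsf q(ts)$ divides $G$ if and only if $\mathsf q$ divides $\mathsf C_{n-1}$ and $R(\zeta t)\equiv R(t)$ for every root $\zeta$ of $\mathsf q$.*

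*If this happens with $B\ge p$, then $\alpha^*=\pm\alpha$. Conversely, if $\alpha^*=\pm\alpha$, then*
$$G=\alpha(t)\alpha(s)\,\mathsf C_{n-1}(ts).\tag{5}$$

*Proof.* Write $G=\mathsf w_0(ts)+\sum_{k=1}^p(t^k+s^k)\mathsf w_k(ts)$, where $\mathsf w_k(t)=\sum_i w_{i,i+k}t^i$. Then $\mathsf q(ts)$ divides $G$ if and only if $\mathsf q$ divides every $\mathsf w_k$. Since $\mathsf w_p=\alpha_p\mathsf C_{n-1}$, we may assume that $\mathsf q$ divides $\mathsf C_{n-1}$. Its roots $\zeta$ are then simple and satisfy $\zeta^n=1$, $\zeta\ne1$.

All $\mathsf w_k$ vanish at $\zeta$ if and only if $G(\zeta t,1/t)\equiv0$. By (3),

$$(1-\zeta)\,t^p\,G(\zeta t,1/t)=\alpha(\zeta t)\alpha^*(t)-\alpha^*(\zeta t)\alpha(t).\tag{6}$$

This proves the first assertion.

If $B\ge p$, then for generic $t$ the function $R$ takes the same value at the $B+1>p$ points $t$ and $\zeta t$. A non-constant ratio of polynomials of degree $p$ cannot do this, so $\alpha^*=c\alpha$. The constant and leading coefficients give $\alpha_p=c$ and $1=c\alpha_p$, whence $c=\pm1$. Finally, (5) is immediate from (3). ∎

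**Corollary 1.**

*(a) For $p=1$ and $W\ge2$, a deconvolution exists if and only if $|\phi_1|=1$.*

*(b) For $p=2$ and $W\ge4$, a deconvolution with diagonal $\mathbf B$ and $A,B\ge2$ exists if and only if $\phi_2=-1$ or $(\phi_1,\phi_2)=(0,1)$.*

*(c) For $p=2$ and $W\ge3$, a deconvolution with diagonal $\mathbf B$ and $B=1$ exists if and only if $W$ is odd and $\phi_1(1+\phi_2)=0$.*

*(d) For a stationary AR($p$) model with $W\ge 2p-1$, there is no deconvolution with diagonal $\mathbf B$ and $B\ge p$.*

*Proof.* The conditions in (a) and (b) say exactly that $\alpha^*=\pm\alpha$, and (5) is a deconvolution with $A=p$ and $B=W-p\ge p$. In (c) the only candidate is $\mathsf q=1+t$. It divides $\mathsf C_{W-2}$ exactly when $W$ is odd, and for $\zeta=-1$ the right-hand side of (6) is $2\phi_1(1+\phi_2)(t^3-t)$. In (d), the roots of $\alpha$ lie outside the unit circle and those of $\alpha^*$ lie inside it, so $\alpha^*\ne\pm\alpha$. ∎

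Parts (a)–(d) are, respectively, Theorem 2, Theorem 4, Remark 2 and the result of Section 7 in [2].

### 4.2 AR(2): both factors are 3-diagonal

**Theorem 2.** *Let $p=2$, $\phi_2\ne0$ and $W\ge3$. There is a deconvolution $\mathbf W=\mathbf A*\mathbf B$ with 3-diagonal factors, $A\ge2$ and $B\ge1$, if and only if at least one of the following conditions holds:*

*(i) $\phi_2=-1$ and $|\phi_1|\ge2$;*

*(ii) $\phi_2=1-\phi_1$ or $\phi_2=1+\phi_1$;*

*(iii) $\phi_1^2+4\phi_2=0$ and $W$ is odd.*

Necessity comes from the next lemma, which holds for every $p$.

**Lemma 2.** *Let $W\ge 2p-1$ and $\mathbf W=\mathbf A*\mathbf B$ with $B\le A$. Let $\tau\in\mathbb C$ be a root of $G_{\mathbf B}(t,0)$ with $\alpha^*(\tau)\ne0$. Then $\tau$ is a multiple root of $\alpha$. If its multiplicity is two, then $n$ is even.*

*Proof.* Let $i$ and $j$ be the orders of vanishing of $G_{\mathbf A}(\tau,s)$ and $G_{\mathbf B}(\tau,s)$ at $s=0$. By (4), $\alpha(\tau)=0$, and so $\tau\neq0$. Substituting $t=\tau$ in (3) gives

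$$(1-\tau s)\,G_{\mathbf A}(\tau,s)\,G_{\mathbf B}(\tau,s)=-\tau^n\alpha^*(\tau)\,s^n\alpha^*(s).$$

As $\alpha^*(0)=\alpha_p\ne0$, we get $i+j=n$. Also $1\le j\le B\le W/2<n$, so $1\le i<n$. Thus $\tau$ is a root of both factors in (4), and hence a multiple root of $\alpha$.

Now $\alpha(\tau)=\alpha'(\tau)=0$. Differentiating (3) in $t$ therefore shows that $s^n$ divides

$$\partial_tG(\tau,s)=G_{\mathbf A}(\tau,s)\,\partial_tG_{\mathbf B}(\tau,s)+G_{\mathbf B}(\tau,s)\,\partial_tG_{\mathbf A}(\tau,s).$$

If the multiplicity is two, then $\tau$ is a simple root of each factor in (4), so neither derivative on the right vanishes at $s=0$. The two summands then have orders $i$ and $j$, both less than $n$. Their lowest terms must cancel, so $i=j$ and $n=2i$. ∎

*Proof of Theorem 2. Necessity.* We may assume that $B\le A$. Since the factors are 3-diagonal, $G_{\mathbf A}(t,0)=1-\lambda t$ and $G_{\mathbf B}(t,0)=1-\mu t$ with real $\lambda,\mu$. By (4),

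$$\lambda+\mu=\phi_1,\qquad \lambda\mu=-\phi_2\ne0,\qquad \alpha^*(t)=(t-\lambda)(t-\mu).$$

Take $\tau=1/\mu$. If $\alpha^*(\tau)=0$, then either $\lambda\mu=1$, which gives (i), or $\mu=\pm1$, which gives (ii). Otherwise Lemma 2 shows that $\lambda=\mu$ and that $n=W-1$ is even, which is (iii).

*Sufficiency.* Under (i), (ii) or (iii) we can write $\alpha(t)=(1-\lambda t)(1-\mu t)$ with real non-zero $\lambda,\mu$ such that $\lambda\mu=1$, $\mu=\pm1$ or $\lambda=\mu$, respectively. Put

$$P_\lambda=(1-\lambda t)(1-\lambda s),\qquad Q_\lambda=(t-\lambda)(s-\lambda),\qquad K_{\lambda,m}=\frac{P_\lambda-(ts)^mQ_\lambda}{1-ts}\quad(m\ge1).$$

By Lemma 1, $K_{\lambda,m}$ is the gf of the 3-diagonal AR(1) matrix of size $m+1$ with coefficient $\lambda$, and

$$(1-ts)\,G=P_\lambda P_\mu-(ts)^nQ_\lambda Q_\mu .$$

In case (i) we have $Q_\lambda Q_\mu=P_\lambda P_\mu$. In case (ii) we have $Q_\mu=P_\mu$. In case (iii), $n=2m$ and the right-hand side is a difference of squares. Hence, respectively,

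$$G=\bigl(P_\lambda\,\mathsf C_{n-1}(ts)\bigr)\cdot P_\mu,\tag{7}$$

$$G=K_{\lambda,n}\cdot P_\mu,\tag{8}$$

$$G=\bigl(P_\lambda+(ts)^mQ_\lambda\bigr)\cdot K_{\lambda,m}.\tag{9}$$

All these factors are symmetric and 3-diagonal. The pair $(A,B)$ is $(W-1,1)$ in (7) and (8), and $(m+1,m)$ in (9). ∎

The necessity argument does not use the symmetry of $\mathbf A$ and $\mathbf B$, so the criterion is the same for arbitrary real 3-diagonal factors. Unique factorization now lists all the symmetric ones.

**Corollary 2.** *Let $p=2$ and $W\ge3$, and assume one of (i)–(iii). Up to scaling and order, the deconvolutions with 3-diagonal factors are as follows.*

*(a) If $\alpha^*=\pm\alpha$, they are $G_{\mathbf A}=P_\lambda\,\mathsf p(ts)$ and $G_{\mathbf B}=P_\mu\,\mathsf q(ts)$, where $\mathsf p,\mathsf q$ are real polynomials with $\mathsf p\mathsf q=\mathsf C_{W-2}$.*

*(b) If $\alpha^*\ne\pm\alpha$, there is exactly one, given by (8) or (9).*

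*Proof.* (a) By (5), the irreducible complex factors of $G$ are the four linear factors of $P_\lambda P_\mu$ and the polynomials $ts-\zeta$ with $\mathsf C_{W-2}(\zeta)=0$. A symmetric 3-diagonal factor must take one linear factor in $t$ and the same one in $s$.

(b) Here $\phi_2\ne-1$. Also $\phi_1\ne0$, since $\phi_1=0$ is compatible with (i)–(iii) only if $\phi_2=1$, and then $\alpha^*=-\alpha$. By Theorem 1 and Corollary 1(c), $G$ has no non-constant diagonal factor. The two factors in (8) or (9) have degree one in $t+s$, so they are irreducible in the unique factorization domain $\mathbb R[t+s,ts]$. ∎

**Remark 1.** The parameters listed in [2, Theorem 3] are exactly those of Corollary 2(a). That theorem is therefore correct apart from the two families (8) and (9). In particular, its conditions are necessary whenever $A,B\ge2$ and $|A-B|\neq1$. Example (1) is (9) with $\lambda=1/2$ and $m=2$.

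**Remark 2.** Family (9) is lost in [2, Lemma 7]. The argument there, through [2, Lemma 6], divides by the leading coefficient of a linear polynomial whose square is $(\phi_1^2+4\phi_2)(t+\phi_2)^2$. Family (8) is lost in cases (B) and (C) of the proof of [2, Theorem 3]. Those cases need a root of the gf of the off-diagonal of the factor divisible by $P_{\pm1}$, and there is no such root when this factor is $P_{\pm1}$ itself.

## 5 Non-negative definite factors

Let $f\ne0$ and $\mathsf p(t)=\sum c_lt^l$ be real polynomials. The matrix with gf $f(t)f(s)\mathsf p(ts)$ is $\sum c_l\mathbf f_l\mathbf f_l^\top$, where $\mathbf f_l$ is the coefficient vector of $t^lf(t)$. These vectors are linearly independent, so the matrix is non-negative definite if and only if all $c_l\ge0$.

Hence the factors in Corollary 2(a) are non-negative definite exactly when $\mathsf p$ and $\mathsf q$ have non-negative coefficients. This includes the range $\phi_2=-1$, $|\phi_1|>2$, for which no general construction was found in [2, Section 6.2]. The same criterion applies to the deconvolutions $\alpha(t)\alpha(s)\mathsf p(ts)\cdot\mathsf q(ts)$ obtained from (5). Such splittings of $\mathsf C_M$ are studied in [8].

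**Corollary 3.** *For a stationary AR(2) model with $\phi_2\ne0$ and $W\ge3$, a deconvolution exists if and only if $W$ is odd and either $\phi_1=0$ or $\phi_1^2+4\phi_2=0$. Its factors, normalized as in Section 3.2, are then non-negative definite, and one of them is singular.*

*Proof.* Stationarity excludes $\phi_2=-1$, the identities $\alpha^*=\pm\alpha$, and conditions (i) and (ii). By Theorems 1 and 2 and Corollaries 1(c) and 2, we must have $W=2m+1$, and only two deconvolutions remain.

If $\phi_1=0$, then (3) gives $G=K_{\phi_2,m}(t^2,s^2)\cdot(1+ts)$. The first factor is a stationary AR(1) matrix with zero rows and columns inserted, and the second is the identity matrix.

If $\phi_1^2+4\phi_2=0$, we have (9) with $|\lambda|<1$. The first factor is a sum of two non-negative definite matrices of rank one and has size $m+2\ge3$. The second is a stationary AR(1) matrix, hence positive definite. ∎

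## 6 AR($p$) models with simple characteristic roots

**Theorem 3.** *Let $W\ge2p-1$. Suppose that the roots of $\alpha$ are simple and that none of them is a root of $\alpha^*$; the latter holds for every stationary model. Let $d$ be the greatest common divisor of $W+1$ and all indices $i$ with $\phi_i\neq0$.*

*Then every deconvolution of $\mathbf W$ has a diagonal factor. The diagonal factors that occur are those with gf $\mathsf q(ts)$, where $\mathsf q$ is a non-constant real divisor of $\mathsf C_{d-1}$. In particular, a deconvolution exists if and only if $d>1$.*

*Proof.* Let $B\le A$. By Lemma 2, $G_{\mathbf B}(t,0)$ has no roots, so $G_{\mathbf A}(t,0)=\alpha(t)$. Then $\mathbf A$ has bandwidth $p$, and $\mathbf B$ is diagonal.

The fraction $R=\alpha^*/\alpha$ is in lowest terms and $\alpha(0)=1$. Hence $R(\zeta t)\equiv R(t)$ implies $\alpha(\zeta t)\equiv\alpha(t)$, that is, $\zeta^i=1$ whenever $\phi_i\neq0$. Conversely, these equalities include $\zeta^p=1$, so they make both $\alpha$ and $\alpha^*$ invariant. Together with $\zeta^n=1$, where $n=W+1-p$, they amount to $\zeta^d=1$. Theorem 1 completes the proof. ∎

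Example (1) shows that the assumption of simple roots cannot be dropped. For $p\ge3$ we do not classify the non-diagonal deconvolutions that may arise from multiple roots of $\alpha$ or from roots shared with $\alpha^*$.

## 7 Conclusion

The classification for AR(1) with $W\ge2$ and for AR(2) with $W\ge3$ follows from two substitutions in (3). Restricting to a hyperbola $ts=\zeta$ finds the diagonal factors, and setting $t$ equal to a root of $\alpha$ finds the 3-diagonal ones.

This confirms Theorems 2 and 4 of [2] and adds two missing families to its Theorem 3. Contrary to the conclusion of [2], a stationary AR(2) model with a double characteristic root has an exact deconvolution into non-negative definite 3-diagonal matrices for every odd $W\ge3$. It remains true, for stationary AR(1) and AR(2) models in the above ranges of $W$, that there is no deconvolution with two positive definite factors.
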